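\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Bd}{\mathbb{B}_{\delta}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$}

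\begin{document}

\begin{center}
{\LARGE\bf Root-$N$ Estimation of the Functional Dynamic Factor Model under a Necessary and Sufficient Identification Condition\par}
\vskip 6mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
A time series of curves is often the sum of a few latent factors and an i.i.d.\ noise. The usual estimators of the factor loading space rely on autocovariances, so they miss factors that are serially dependent but uncorrelated. In this paper, we determine exactly which factor processes are identified under every independent noise of finite variance. We propose a single eigenfunction estimator that works for all of them, whether or not they are stationary. It finds the number of factors almost surely, and it estimates the loading space at the optimal rate $N^{-1/2}$ with a Gaussian limit. The factors need only have ergodic, square integrable increments. We also study noise that is merely uncorrelated with stationary factors. In that case an identified loading space can still be estimated consistently, but no estimator has any guaranteed rate.

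\medskip\noindent
{\bf Some key words:} Exchangeability; Functional dynamic factor model; Functional time series; Identification; $I(1)$ functional process; Nonlinear dependence.

\medskip\noindent
{\bf Short title}: Identification and Estimation of Functional Factors

\section{Introduction}

Yield curves, mortality curves and intraday prices are naturally recorded as one function per period. The resulting sequence $\{X_n\}$ is a functional time series \citep{Bosq,HK}. Each observation is infinite-dimensional, but the dependence between observations is often carried by a few scalar series. Recovering these series reduces the analysis of the curves to a problem of small dimension. In this paper, we ask when this reduction is possible and how accurately it can be made.

For vector time series, the separation of dynamic factors from white noise goes back to \citet{PB}. \citet{LYB} and \citet{LY} estimated the loadings from lagged autocovariances, and \citet{PP} treated nonstationary factors. Recently, \citet{QWYZ} improved the weighting of the autocovariances, and \citet{ZC} added information from lag zero. Other work goes beyond autocovariances. \citet{LS18} looked for the directions with a nonconstant conditional mean, and \citet{HT} and \citet{LS20} for those with a nonconstant conditional variance. Each of these methods targets one prescribed kind of dependence.

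For curves, the functional dynamic factor (FDF) model is $X_n=\sum_{k=1}^K\beta_{n,k}F_k+\varepsilon_n$, and the object of interest is the loading space $\cH_F=\mathrm{span}\{F_1,\dots,F_K\}$. \citet{MGG} estimated it from the operator $(\Gamma-\Gamma_0)\Gamma_0^{-1}$, where $\Gamma$ is the long-run covariance and $\Gamma_0$ the covariance. Their main result is consistency for stationary and $I(1)$ linear processes. It gives no rate, it takes the numbers of factors and of trends as known, and its proof needs the operator to have $K$ distinct positive eigenvalues. \citet{BYZ} obtained the rate $N^{-1/2}$ and a consistent estimator of $K$. They assumed stationarity, $\psi$-mixing, four moments, and a factor autocovariance matrix of full rank within a prescribed number of lags. \citet{OS} obtained the same rate with heteroskedastic errors, for factors that follow a stable vector autoregression and satisfy a rank condition on finitely many autocovariances. The space of stochastic trends was studied by \citet{CKP} and \citet{NSS}. All these results on $\cH_F$ require every stationary factor to leave a trace in the autocovariances. A stochastic volatility factor, for example, leaves none.

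In this paper, we replace the rank conditions by a condition that is necessary as well as sufficient. We take the noise to be independent of the factors. We call a factor process irreducible if adding noise to it never yields a model with fewer factors. Without this property, $\cH_F$ cannot be identified for every noise law. Our main result is that irreducibility is enough: one explicit estimator then recovers $K$ almost surely and $\cH_F$ at the optimal rate $N^{-1/2}$ (Theorems \ref{T:id} and \ref{T:main}). This holds for every noise law with finite variance and every factor process with ergodic, square integrable increments. It requires no mixing, no linear representation, no knowledge of the relevant lags, and no inverse of $\Gamma_0$. To our knowledge, neither the characterization nor such an estimator was known, even for vector time series.

Independence is a stronger condition on the noise than those used in the three papers on $\cH_F$ above, so we also determine what happens without it (Theorem \ref{T:unc}). Suppose, as in \citet{MGG}, that the noise is i.i.d.\ and only uncorrelated with the factors. For stationary ergodic data, we prove consistency whenever $\cH_F$ is identified. We also prove that convergence can then be arbitrarily slow for every estimator. Thus zero correlation cannot replace independence in our main result.

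Section \ref{Pre} fixes the notation. Section \ref{Meth} presents the model and the estimators, and Section \ref{Prop} states their properties. Section \ref{Ex} compares the methods in four models, and Section \ref{Disc} closes with a discussion. All proofs are in the two appendices.

\section{Preliminaries}\label{Pre}

Let $\cH=L^2([0,1])$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write $f\otimes g$ for the operator $z\mapsto\ip{f}{z}g$ and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For a closed subspace $S$, let $\Pi_S$ be the orthogonal projector on $S$, and let $Q_S=I-\Pi_S$. Stationarity always means strict stationarity. For a centered stationary process, $\Gamma_h=\E(X_0\otimes X_h)$.

A \textit{noise} is a centered i.i.d.\ sequence in $\cH$ with a finite second moment. We put $\Delta X_n=X_n-X_{n-1}$, and we write $X\simeq X'$ if the processes $\{\Delta X_n\}$ and $\{\Delta X'_n\}$ have the same law.

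On a separable Hilbert space, the Gaussian kernel $k(u,u')=\exp\{-\|u-u'\|^2/(2\sigma^2)\}$ is positive definite. Hence $k(u,u')=\ip{\varphi(u)}{\varphi(u')}$ for a continuous map $\varphi$ into the unit sphere of a separable Hilbert space. We call $\varphi$ the feature map.

We use the pointwise and mean ergodic theorems, which are valid in separable Hilbert spaces, and the following standard facts.
\begin{enumerate}
\item[(F1)] A stationary ergodic sequence and an independent i.i.d.\ sequence are jointly ergodic.
\item[(F2)] If $\{m_j\}$ is a real, stationary, ergodic, square integrable martingale difference sequence, then $N^{-1/2}\sum_{j=1}^Nm_j$ converges in law to $\mathcal N(0,\E m_0^2)$ \citep{Bil}.
\item[(F3)] If two laws have Kullback--Leibler divergence $\kappa$, the two error probabilities of any test between them sum to at least $e^{-\kappa}/2$ \citep[Ch.~2]{Tsy}.
\item[(F4)] On a separable metric space, weak convergence of laws implies uniform convergence of integrals over any uniformly bounded and uniformly Lipschitz class \citep[Theorem 11.3.3]{Dud}.
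\end{enumerate}

\section{Methodology}\label{Meth}

\subsection{\textit{Model setting}}

We observe $X_1,\dots,X_N$ from the model
\begin{equation}\label{model}
X_n=\mu+Y_n+\varepsilon_n,\qquad Y_n=\sum_{k=1}^K\beta_{n,k}F_k,\qquad n\in\mathbb Z,
\end{equation}
where $F_1,\dots,F_K$ are orthonormal, $K\ge0$ is unknown, and $\{\varepsilon_n\}$ is a noise of unknown law. The curve $\mu$ does not depend on $n$. It may be random in an arbitrary way, so it covers both a mean and the initial value of an integrated process. We write $\Pi=\Pi_{\cH_F}$ and $Q=I-\Pi$.

\begin{assumption}\label{A1}
The noise $\{\varepsilon_n\}$ is independent of $\{Y_n\}$.
\end{assumption}

\begin{assumption}\label{A2}
The sequence $\{\Delta Y_n\}$ is stationary and ergodic, and $\E\|\Delta Y_0\|^2<\infty$.
\end{assumption}

Assumption \ref{A2} allows stationary ergodic factors with finite variance, $I(1)$ factors with or without drift, and long memory in either the levels or the increments.

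We call $\{Y_n\}$ \textit{reducible} if
\begin{equation}\label{red}
Y+\eta\simeq Y'+\eta'
\end{equation}
for some process $Y'$ that satisfies Assumption \ref{A2} and takes values in a subspace of dimension less than $K$, and some noises $\eta$ and $\eta'$. Here and below, a noise is independent of the process to which it is added. Otherwise, $\{Y_n\}$ is \textit{irreducible}.

\begin{assumption}\label{A3}
The process $\{Y_n\}$ is irreducible.
\end{assumption}

Proposition \ref{P:suff} gives simple sufficient conditions for Assumption \ref{A3}.

Our method rests on a symmetry. For a lag $h\ge1$, let $J_h=\{-h,\dots,2h\}\setminus\{0,h\}$ and
\[
D_{n,h}=X_{n+h}-X_n,\qquad
U_{n,h}=\Big(X_{n+j}-\frac{X_n+X_{n+h}}2\Big)_{j\in J_h}\in\cH^{J_h}.
\]
Both are functions of the increments of $X$. Exchanging $\varepsilon_n$ and $\varepsilon_{n+h}$ leaves $U_{n,h}$ unchanged and reverses the sign of $QD_{n,h}=Q(\varepsilon_{n+h}-\varepsilon_n)$. Under Assumption \ref{A1}, the exchange preserves the conditional law of the noise given $Y$. Therefore
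\begin{equation}\label{swap}
\E(QD_{n,h}\mid Y,U_{n,h})=0.
\end{equation}
In other words, the regression of $D_{n,h}$ on $U_{n,h}$, however nonlinear, takes its values in $\cH_F$.

Fix any constants $\sigma_h>0$. Let $k_h$ be the Gaussian kernel on $\cH^{J_h}$ with scale $\sigma_h$, and let $\varphi_h$ be its feature map into a space $\cK_h$. We regard the $\cK_h$ as orthogonal subspaces of $\cK=\bigoplus_h\cK_h$ and define operators from $\cK$ to $\cH$ by
\[
\xi_{n,h}=\varphi_h(U_{n,h})\otimes D_{n,h},\qquad M_h=\E\,\xi_{0,h},\qquad M=\sum_{h\ge1}2^{-h/2}M_h .
\]
Under Assumptions \ref{A1} and \ref{A2} the series converges, since $\|M_h\|_2\le h\,\E\|\Delta X_0\|$. We work with
\begin{equation}\label{Lambda}
\Lambda=MM^*=\sum_{h\ge1}2^{-h}\,\E\big\{k_h(U_{0,h},U'_{0,h})\,D_{0,h}\otimes D'_{0,h}\big\},
\end{equation}
where primes denote an independent copy. By \eqref{swap}, $QM=0$, so
\begin{equation}\label{incl}
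\mathrm{range}(\Lambda)\subseteq\cH_F .
\end{equation}
The main work of the paper is to show that equality holds for every irreducible process.

\begin{remark}
Several ingredients have precedents. The exchange of two errors is a known source of moment conditions in panel data \citep{Hon}. Nonlinear test functions are used to generate vectors in a target subspace by \citet{Bla}. The form of \eqref{Lambda} resembles the martingale difference divergence matrix of \citet{LS18}, and summing nonnegative operators over lags follows \citet{BYZ}. What distinguishes \eqref{Lambda} is that $U_{n,h}$ contains $X_n+X_{n+h}$. This lets a first moment of $D_{n,h}$ detect dependence of any order.
\end{remark}

\subsection{\textit{Estimation of the factor loading space}}

Let $b=b(N)$ be any sequence of integers tending to infinity. We estimate $\Lambda$ by
\begin{equation}\label{Lhat}
\wh\Lambda=\frac1{N^2}\sum_{h=1}^{b}2^{-h}\sum_{n,m=h+1}^{N-2h}k_h(U_{n,h},U_{m,h})\,D_{n,h}\otimes D_{m,h},
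\end{equation}
where empty sums are zero. Equivalently, $\wh\Lambda=\wh M\wh M^*$, with
\[
\wh M=\sum_{h=1}^b2^{-h/2}\wh M_h,\qquad \wh M_h=\frac1N\sum_{n=h+1}^{N-2h}\xi_{n,h}.
\]
Let $\wh\alpha_1\ge\wh\alpha_2\ge\cdots\ge0$ be the eigenvalues of $\wh\Lambda$, and let $\wh\zeta_1,\wh\zeta_2,\dots$ be orthonormal eigenfunctions. For any fixed $\tau>0$, we define
\begin{equation}\label{Khat}
\wh K=\#\{k:\wh\alpha_k>\tau N^{-1/2}\},\qquad
\wh\Pi_k=\sum_{j\le k}\wh\zeta_j\otimes\wh\zeta_j,\qquad \wh\Pi=\wh\Pi_{\wh K}.
\end{equation}
The estimator $\wh\cH_F$ is the range of $\wh\Pi$. The same formulas apply to stationary and nonstationary data, so no preliminary test is needed.

\subsection{\textit{Estimation of the nonstationary and stationary parts}}

When $r$ of the factors are $I(1)$, one also wants the orthogonal decomposition $\cH_F=\cH_F^{\rN}\oplus\cH_F^{\rS}$ into a trend space of dimension $r$ and a stationary part. For the trend space we use principal components, as in \citet{CKP}. Let $\wh r$ be the number of eigenvalues of
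\[
\wh\Gamma_0=\frac1N\sum_{n=1}^N(X_n-\bar X)\otimes(X_n-\bar X)
\]
that exceed $N^{1/2}$, and let $\wh\Pi^{\rN}$ be the projector on the corresponding eigenfunctions. Let $\wh\Pi^{\rS}$ be the projector on the eigenfunctions of $\wh\Pi-\wh\Pi^{\rN}$ with eigenvalues above $1/2$. Algorithm \ref{Alg} collects the steps.

\begin{algorithm}
\caption{Estimators for the FDF model}\label{Alg}
\begin{algorithmic}[1]
\State Form $D_{n,h}$ and $U_{n,h}$ for $h\le b$, and compute $\wh\Lambda$ from \eqref{Lhat}.
\State Obtain $\wh K$ and $\wh\Pi$ from \eqref{Khat}, and set $\wh F_k=\wh\zeta_k$ for $k\le\wh K$.
\State If the trends are of interest, obtain $\wh r$ and $\wh\Pi^{\rN}$ from $\wh\Gamma_0$, and $\wh\Pi^{\rS}$ from $\wh\Pi-\wh\Pi^{\rN}$.
\end{algorithmic}
\end{algorithm}

\section{Estimation properties}\label{Prop}

We begin with a finite-sample bound that places no condition on the dynamics of the factors. Let $\varsigma^2=\E\|Q\varepsilon_0\|^2$.

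\begin{proposition}\label{P:finite}
Under Assumption \ref{A1} alone, for every $N$,
\[
\E\,\wh\alpha_{K+1}\le\frac{14\varsigma^2}N
\qquad\text{and, if $K\ge1$,}\qquad
\E\big(\wh\alpha_K\|\wh\Pi_K-\Pi\|_2^2\big)\le\frac{28\varsigma^2}N .
\]
Moreover, almost surely, $\wh K\le K$ for all large $N$.
\end{proposition}

Next we characterize identification. Let $\cT$ be the set of finitely supported sequences $t=(t_n)_{n\in\mathbb Z}$ in $\cH_F$ with $\sum_nt_n=0$. For a process $X$ and $t\in\cT$, put
\[
\Phi_X(t)=\E\exp\Big(i\sum_n\ip{t_n}{X_n}\Big).
\]
This depends only on the law of the increments, and it determines that law if $X$ takes values in $\cH_F$. Let $\Bd=\{v\in\cH_F:\|v\|<\delta\}$. For a unit vector $z\in\cH_F$, write $P=I-z\otimes z$ and $Pt=(Pt_n)_n$. We call $z$ a \textit{white direction} of $Y$ if there are $\delta>0$ and $g:\Bd\to\mathbb C$ such that $g(v)=1$ for $v\perp z$, $g(v)=1+o(\|v\|)$ as $v\to0$, and
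\begin{equation}\label{white}
\Phi_Y(t)=\Phi_Y(Pt)\prod_ng(t_n)\qquad\text{for all $t\in\cT$ with entries in $\Bd$.}
\end{equation}

\begin{theorem}\label{T:id}
Under Assumption \ref{A2}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The process $Y$ is irreducible.
\item[(b)] The process $Y$ has no white direction.
\item[(c)] For every noise satisfying Assumption \ref{A1}, $\mathrm{range}(\Lambda)=\cH_F$.
\item[(d)] For every such noise, $\cH_F$ is contained in the loading space of every model $X'\simeq X$ that satisfies Assumptions \ref{A1} and \ref{A2}.
\end{enumerate}
\end{theorem}

Our main result follows. We write $\Lambda^+$ for the Moore--Penrose inverse of the finite-rank operator $\Lambda$.

\begin{theorem}\label{T:main}
Let $\{X_n\}$ follow model \eqref{model} with $K$ unknown, and let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item[(a)] Almost surely, $\|\wh\Lambda-\Lambda\|_2\to0$, $\wh K=K$ for all large $N$, and $\|\wh\Pi-\Pi\|_2\to0$.
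\item[(b)] $\|\wh\Pi-\Pi\|_2=O_{\Pb}(N^{-1/2})$.
\item[(c)] In the Hilbert--Schmidt norm, $N^{1/2}Q\wh M$ converges in law to a centered Gaussian operator $\mathcal Z$, and
\[
N^{1/2}(\wh\Pi-\Pi)\overset{d}{\to}\mathcal Z M^*\Lambda^++\Lambda^+M\mathcal Z^* .
\]
\end{enumerate}
\end{theorem}

We do not claim a rate for $\wh\Lambda$ itself. Only its part outside $\cH_F$ determines the rate of $\wh\Pi$, and that part is controlled by the symmetry \eqref{swap}. This is why no mixing condition appears.

Neither Assumption \ref{A3} nor the rate can be improved.

\begin{proposition}\label{P:opt}
Let Assumption \ref{A2} hold and let $\mu=0$.
\begin{enumerate}
\item[(a)] If $Y$ is reducible, there is a noise satisfying Assumption \ref{A1} for which $X$ has two further representations \eqref{model}. The first satisfies Assumptions \ref{A1}--\ref{A3} and has fewer than $K$ factors. The second satisfies Assumptions \ref{A1} and \ref{A2}, and has $K$ factors and a different loading space. If $Y$ is centered, stationary and ergodic, both have $\mu=0$.
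\item[(b)] Let $Y$ be irreducible and stationary, with $K\ge1$ and $\E\beta_{0,1}^2<\infty$. There is a noise such that, for every $N$ and every estimator $\check\Pi$,
\[
\Pb\big\{\|\check\Pi-\Pi\|_2\ge(2N+2)^{-1/2}\big\}\ge\tfrac14\exp(-\E\beta_{0,1}^2/2)
\]
either in this model or in a model that satisfies Assumptions \ref{A1}--\ref{A3} and differs from it only by a change of norm $N^{-1/2}$ in $F_1$.
\end{enumerate}
\end{proposition}

We now specialize to stationary and $I(1)$ factors. The stationary model is the case $r=0$.

\begin{assumption}\label{A4}
There is an orthogonal decomposition $\cH_F=\cH_F^{\rN}\oplus\cH_F^{\rS}$, with projectors $\Pi^{\rN}$ and $\Pi^{\rS}$ and with $\dim\cH_F^{\rN}=r$, having two properties. The sequence $\{\Pi^{\rS}Y_n\}$ is centered, stationary, ergodic and square integrable. The process $N^{-1/2}\Pi^{\rN}(Y_{\lfloor Nu\rfloor}-Y_0)$, $u\in[0,1]$, converges weakly to a Brownian motion whose covariance is nonsingular on $\cH_F^{\rN}$.
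\end{assumption}

\begin{proposition}\label{P:suff}
Under Assumptions \ref{A2} and \ref{A4}, $Y$ is irreducible if, for each unit vector $z\in\cH_F^{\rS}$, the series $y_n=\ip z{Y_n}$ satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $\Cov(y_0^p,\ip v{Y_h}^q)\ne0$ for some $h\ne0$, some $v\in\cH_F^{\rS}$, and some integers $p,q\ge1$ with $\E\|\Pi^{\rS}Y_0\|^{p+q}<\infty$.
\item[(ii)] For some $m$, the characteristic function of $(y_1,\dots,y_m)$ differs from the product of its marginals somewhere in every neighborhood of the origin.
\item[(iii)] The series $\{y_n\}$ is not i.i.d., and $\E e^{c|y_0|}<\infty$ for some $c>0$.
\end{enumerate}
\end{proposition}

For stationary factors and independent noise, the rank conditions needed by \citet{BYZ}, \citet{MGG} and \citet{OS} all imply (i) with $p=q=1$. The trends need no condition beyond Assumption \ref{A4}.

\begin{corollary}\label{C:ns}
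Under Assumptions \ref{A1}--\ref{A4}, with $K$ and $r$ unknown, $\Pb(\wh K=K,\ \wh r=r)\to1$ and
\[
\|\wh\Pi^{\rN}-\Pi^{\rN}\|_2+\|\wh\Pi^{\rS}-\Pi^{\rS}\|_2=O_{\Pb}(N^{-1/2}).
\]
\end{corollary}

The new parts of Corollary \ref{C:ns} concern $K$ and $\cH_F^{\rS}$. For linear processes, the trend space alone is known to be estimable at the faster rate $N^{-1}$ \citep{CKP}.

The proofs of the results above are in Appendix A.

Finally, we drop Assumption \ref{A1}. Let $X$ be centered, stationary, ergodic and square integrable. We call a finite-dimensional subspace $S$ \textit{admissible} if $X_n=Y_n+\varepsilon_n$, where $Y_n\in S$ and $\{\varepsilon_n\}$ is a noise that is uncorrelated with $\{Y_n\}$ at all lags, but not necessarily independent of it. This is the model of \citet{MGG} under their Assumption 1. With $K$ known, the loading space is identified precisely when it is the only admissible space of dimension $K$. This is the case, for example, when $\Gamma-\Gamma_0$ has rank $K$, since an admissible space contains the range of $\Gamma_h$ for every $h\neq0$.

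\begin{theorem}\label{T:unc}
Let $\mathcal M_K$ be the class of centered, stationary, ergodic, square integrable processes that have exactly one admissible space $\cH_F$ of dimension $K$.
\begin{enumerate}
\item[(a)] There is an estimator $\widetilde\Pi$ such that $\|\widetilde\Pi-\Pi\|_2\to0$ almost surely for every process in $\mathcal M_K$.
\item[(b)] For every positive sequence $a_N\to0$ and every sequence of estimators $\check\Pi_N$, there is a $1$-dependent process in $\mathcal M_1$, whose factor satisfies Assumptions \ref{A2} and \ref{A3}, such that
\[
\limsup_{N\to\infty}\Pb\big(\|\check\Pi_N-\Pi\|_2>a_N\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\section{Comparison in four models}\label{Ex}

The following comparisons are exact, at the population level. In each model $\mu=0$, the noise is Gaussian and independent of the factors, and $\{u_n\}$ is an i.i.d.\ standard normal sequence.

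\begin{enumerate}
\item Model 1: $K=1$ and $\beta_n=u_n-u_{n-1}/2+u_{n-2}$. The autocovariances at lags one and two are $-1$ and $1$. Hence $\Gamma-\Gamma_0=0$, and the operator of \citet{MGG} vanishes although the factor is autocorrelated. Condition (i) holds with $p=q=1$.

\item Model 2: $K=1$ and $\beta_n=e^{s_n}u_n$. Here $\{s_n\}$ is a stationary ergodic Gaussian process that is independent of $\{u_n\}$ and not i.i.d.; it may have long memory. The process $X$ is a martingale difference sequence, so autocovariances and conditional means carry no information about $F_1$. Condition (i) holds with $p=q=2$.

\item Model 3: $K=1$. Fix $m\ge2$ and two different centered laws on $[-1,1]$ with the same first $m$ moments. A stationary, irreducible two-state Markov chain that is not i.i.d.\ selects one law in each period. Given the chain, the $\beta_n$ are drawn independently from the selected laws. All conditional moments of $X_n$ up to order $m$, given the other observations, are constant. Thus conditional variances carry no information either. Condition (iii) holds.

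\item Model 4: $K=2$ and $r=1$. The first factor is a Gaussian random walk, and the second is an independent factor from Model 2 or Model 3. Second moments reveal only the trend.
\end{enumerate}

Theorem \ref{T:main} and Corollary \ref{C:ns} apply to all four models, with the same estimator.

\section{Discussion}\label{Disc}

With independent noise of unknown law, the FDF model obeys a dichotomy. Either some noise makes the loading space unidentified, or one eigenanalysis recovers it at the rate $N^{-1/2}$ under every noise. The type of serial dependence, its rate of decay and the presence of unit roots do not affect this conclusion. With noise that is only uncorrelated with the factors, identification gives consistency and no rate.

Several questions remain. We have not studied the efficiency of $\wh\Pi$, and we report no numerical experiments. The constants $\sigma_h$ and $\tau$ do not affect consistency or the rate, but they will matter in finite samples, and a data-driven choice would be useful. The estimator in Theorem \ref{T:unc}(a) solves a nonconvex problem, and we have analyzed it only for stationary data with $K$ known.

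\section*{Appendix A. Proofs}

We first record an elementary bound. Let $A$ be a nonnegative trace class operator with eigenvalues $a_1\ge a_2\ge\cdots$. Let $S$ have dimension $k$, and let $\Pi_A$ be the projector on $k$ leading eigenfunctions of $A$. Then
\begin{equation}\label{pert}
a_{k+1}\le\tr(Q_SAQ_S)\qquad\text{and, if $k\ge1$,}\qquad a_k\|\Pi_A-\Pi_S\|_2^2\le2\,\tr(Q_SAQ_S).
\end{equation}
The first inequality follows from the min-max principle. For the second, use $a_k\Pi_A\le A$ and $\|\Pi_A-\Pi_S\|_2^2=2k-2\,\tr(\Pi_A\Pi_S)=2\,\tr(Q_S\Pi_AQ_S)$.

\pf{Proposition \ref{P:finite}}
Put
\[
R_N=\tr(Q\wh\Lambda Q)=\sum_{h\le b}2^{-h}\|Q\wh M_h\|_2^2 .
\]
Condition on $Y$. By \eqref{swap}, each $Q\xi_{n,h}$ is centered. Its squared norm is $\|Q(\varepsilon_{n+h}-\varepsilon_n)\|^2$, which has mean $2\varsigma^2$. It depends on the noise only through $\varepsilon_{n-h},\dots,\varepsilon_{n+2h}$, so the terms with $n$ in a given residue class modulo $3h+1$ are independent. The Cauchy--Schwarz inequality over the $3h+1$ classes gives
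\begin{equation}\label{classes}
\E\|NQ\wh M_h\|_2^2\le(3h+1)\sum_{n=h+1}^{N-2h}\E\|Q\xi_{n,h}\|_2^2\le2\varsigma^2(3h+1)N .
\end{equation}
Since $\sum_h2^{-h}(3h+1)=7$, we obtain $\E R_N\le14\varsigma^2/N$. Both stated inequalities now follow from \eqref{pert}.

By Doob's inequality within each class, the same argument gives $\E\max_{N\le L}N^2R_N\le56\varsigma^2L$. Therefore
\[
\Pb\big(R_N>\tau N^{-1/2}\text{ for some }2^j<N\le2^{j+1}\big)\le112\,\varsigma^2\tau^{-1}2^{-j/2}.
\]
By the Borel--Cantelli lemma, almost surely $\wh\alpha_{K+1}\le R_N\le\tau N^{-1/2}$ for all large $N$.
\epf

\pf{Theorem \ref{T:id}}
The operator $\Lambda$ depends only on the law of the increments. Hence \eqref{incl}, applied to $X'$, shows that (c) implies (d). Statement (d) excludes \eqref{red}, so it implies (a). Steps 1--3 below show that (b) implies (c), and Step 4 shows that (a) implies (b).

Suppose that (c) fails for some noise. By \eqref{incl}, there is a unit vector $z\in\cH_F$ with $\Lambda z=0$. Then $M_h^*z=0$ for all $h$. We show that $z$ is a white direction. Write $x_n=\ip z{X_n}$ and $e(t)=\exp(i\sum_n\ip{t_n}{X_n})$.

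\smallskip
\textit{Step 1: the regression vanishes in the direction $z$.}
Fix $h$ and define a finite signed measure on $\cH^{J_h}$ by
\[
\nu(A)=\E\big[(x_h-x_0)\exp\{-\|U_{0,h}\|^2/(2\sigma_h^2)\}\,\mathbf 1(U_{0,h}\in A)\big].
\]
For $u'\in\cH^{J_h}$ and real $w$, the inner product of $M_h^*z=0$ with $\varphi_h(w\sigma_h^2u')$ gives
\[
\int e^{w\ip u{u'}}\nu(\mathrm du)=0 .
\]
Because of the Gaussian factor in $\nu$, the left side is an entire function of $w$. It therefore vanishes at $w=i$. Thus $\nu$ has zero Fourier transform, so $\nu=0$. By stationarity of the increments,
\begin{equation}\label{reg0}
\E(x_{n+h}-x_n\mid U_{n,h})=0\qquad\text{for all $n$ and all $h\ge1$.}
\end{equation}
Let $t\in\cT$ be supported in $[n-h,n+2h]$, with $t_n=t_{n+h}$. Since the entries of $t$ sum to zero,
\[
\sum_l\ip{t_l}{X_l}=\sum_l\Big\langle t_l,X_l-\frac{X_n+X_{n+h}}2\Big\rangle .
\]
On the right, the terms $l=n$ and $l=n+h$ cancel. Hence $e(t)$ is a function of $U_{n,h}$, and \eqref{reg0} gives
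\begin{equation}\label{pair}
\E\{(x_{n+h}-x_n)\,e(t)\}=0 .
\end{equation}

\smallskip
\textit{Step 2: removing the constraint $t_n=t_{n+h}$.}
Choose $\delta>0$ such that $\E e^{i\ip v{X_0-X_2}}\ne0$ for $v\in\Bd$. This expectation has $|\phi_\varepsilon(v)|^2$ as a factor, where $\phi_\varepsilon(v)=\E e^{i\ip v{\varepsilon_0}}$. So $\phi_\varepsilon$ has no zero in $\Bd$. Define
\[
\psi(v)=\frac{\E\{(x_0-x_1)e^{i\ip v{X_0-X_2}}\}}{\E e^{i\ip v{X_0-X_2}}},\qquad v\in\Bd .
\]
This function is continuous, and $\psi(0)=0$ by \eqref{reg0}. We claim that
\begin{equation}\label{key}
\E\{(x_a-x_{a'})\,e(t)\}=\psi(t_a)\,\Phi_X(t)\qquad\text{whenever $t\in\cT$, $t_a\in\Bd$ and $t_{a'}=0$.}
\end{equation}

Choose $m\ge2$ such that $[-m,m]$ contains $a$, $a'$ and the support of $t$. For $L>4m$, let $s^L\in\cT$ have the entry $t_a$ at position $L$, the entry $-t_a$ at position $L+2$, and zeros elsewhere. The sequence $t+s^L$ has equal entries at $a$ and $L$, and also at $a'$ and $L+1$. Both pairs are at a distance $h>3m$. Hence, for each pair, the window in Step 1 contains $[-m,L+2]$ and so contains the support of $t+s^L$. Applying \eqref{pair} to the two pairs and subtracting, we obtain
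\[
\E\big\{(x_a-x_{a'})e(t)\cdot e(s^L)\big\}=\E\big\{e(t)\cdot(x_L-x_{L+1})e(s^L)\big\}.
\]
As sequences in $L$, both $e(s^L)$ and $(x_L-x_{L+1})e(s^L)$ are stationary and square integrable. They are ergodic by (F1). We average over $L$ and apply the mean ergodic theorem. This gives
\[
\E\{(x_a-x_{a'})e(t)\}\;\E e^{i\ip{t_a}{X_0-X_2}}=\Phi_X(t)\;\E\{(x_0-x_1)e^{i\ip{t_a}{X_0-X_2}}\},
\]
which is \eqref{key}.

\smallskip
\textit{Step 3: integration along $z$.}
Let $t\in\cT$ have entries in $\Bd$. Put $c_n=\ip{t_n}z$ and $t_n(\rho)=Pt_n+\rho c_nz$ for $0\le\rho\le1$. Then $\sum_nc_n=0$, and $t(\rho)$ belongs to $\cT$ and has entries in $\Bd$. Take $a'$ outside the support of $t$. By \eqref{key},
\[
\frac{\mathrm d}{\mathrm d\rho}\Phi_X(t(\rho))=i\sum_ac_a\,\E\{(x_a-x_{a'})e(t(\rho))\}
=\Big\{i\sum_ac_a\psi(t_a(\rho))\Big\}\Phi_X(t(\rho)).
\]
Solving this linear equation gives
\[
\Phi_X(t)=\Phi_X(Pt)\prod_a\exp\Big\{ic_a\int_0^1\psi(t_a(\rho))\,\mathrm d\rho\Big\}.
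\]
By Assumption \ref{A1}, $\Phi_X(t)=\Phi_Y(t)\prod_n\phi_\varepsilon(t_n)$, and likewise for $Pt$. Thus \eqref{white} holds with
\[
g(v)=\frac{\phi_\varepsilon(Pv)}{\phi_\varepsilon(v)}\exp\Big\{i\ip vz\int_0^1\psi\big(Pv+\rho\ip vz z\big)\,\mathrm d\rho\Big\}.
\]
Clearly $g(v)=1$ for $v\perp z$. The noise is centered, so $\phi_\varepsilon(v)=1+o(\|v\|)$. Since $\psi$ is continuous and $\psi(0)=0$, we get $g(v)=1+o(\|v\|)$. Hence $z$ is a white direction.

\smallskip
\textit{Step 4: a white direction can be moved into the noise.}
Let $z$ be any white direction, and write $y_n=\ip z{Y_n}$. For $l\ne0$ and $|c|<\delta$, take $t_0=cz$ and $t_l=-cz$ in \eqref{white}. This gives $\E e^{ic(y_0-y_l)}=g(cz)g(-cz)$. The second derivative at $c=0$ shows that
\begin{equation}\label{bdd}
\E(y_0-y_l)^2=\E(y_0-y_1)^2\qquad\text{for all $l\ne0$.}
\end{equation}
Consequently, the random vectors
\[
W_L=P(Y_0-Y_1)+\frac zL\sum_{l=2}^{L+1}(y_0-y_l)\in\cH_F
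\]
are bounded in $L^2$. A subsequence converges in law to some $W$, which is square integrable by Fatou's lemma.

Let $\chi$ be the characteristic function of $P(Y_0-Y_1)$. For $v\in\Bd$ and $c=\ip vz$, apply \eqref{white} to the sequence $(v,-Pv,-cz/L,\dots,-cz/L)$ at positions $0,\dots,L+1$. We obtain
\[
\E e^{i\ip v{W_L}}=\chi(v)\,g(v)\,g(-cz/L)^L\longrightarrow\chi(v)g(v).
\]
So the characteristic function of $W$ equals $\chi g$ on $\Bd$.

Take a nonzero smooth function on $\cH_F$ with compact support in $\mathbb B_{\delta/2}$. Let $V\in\cH_F$ have a density proportional to the squared modulus of its Fourier transform. Then $V$ has all moments, and its characteristic function $\phi_V$ vanishes outside $\Bd$. Let $\eta$ and $\eta'$ be i.i.d.\ sequences distributed as the centered versions of $V+P(Y_0-Y_1)$ and $V+W$, with $V$ independent of the other summand. Centering has no effect on $\cT$. If $t\in\cT$ has entries in $\Bd$, then \eqref{white} gives
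\[
\Phi_{Y+\eta}(t)=\Phi_Y(t)\prod_n(\phi_V\chi)(t_n)=\Phi_Y(Pt)\prod_n(\phi_V\chi g)(t_n)=\Phi_{PY+\eta'}(t).
\]
For every other $t\in\cT$, both ends of this identity are zero. Both processes take values in $\cH_F$, so
\begin{equation}\label{PY}
Y+\eta\simeq PY+\eta' .
\end{equation}
The process $PY$ satisfies Assumption \ref{A2} and lies in a space of dimension $K-1$. Hence $Y$ is reducible.
\epf

\pf{Theorem \ref{T:main}}
By (F1) and the ergodic theorem, $\wh M_h\to M_h$ almost surely for each $h$. Also,
\[
\sup_N\|\wh M_h\|_2\le h\,\sup_N\frac1N\sum_{n=1}^N\|\Delta X_n\|,
\]
and the last supremum is almost surely finite. Dominated convergence over $h$ gives $\|\wh M-M\|_2\to0$, and hence $\|\wh\Lambda-\Lambda\|_2\to0$, almost surely.

If $K=0$, then $\wh K=0$ and $\wh\Pi=0$ for all large $N$ by Proposition \ref{P:finite}, and only the convergence of $N^{1/2}Q\wh M$ below needs proof. Let $K\ge1$. By Theorem \ref{T:id}, the $K$th eigenvalue $\alpha_K$ of $\Lambda$ is positive, and $\wh\alpha_K\to\alpha_K$. Together with Proposition \ref{P:finite}, this gives $\wh K=K$ for all large $N$. For those $N$, \eqref{pert} gives $\|\wh\Pi-\Pi\|_2^2\le2R_N/\wh\alpha_K$. We have shown that $R_N\to0$ almost surely and that $R_N=O_{\Pb}(N^{-1})$. This proves (a) and (b).

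For (c), choose for each $h$ an orthonormal basis of the Hilbert--Schmidt operators from $\cK_h$ to $\cH$. Enumerate the union of these bases, and let $\pi_d$ be the projector on its first $d$ elements. The argument for \eqref{classes} gives
\[
\sup_N\E\|(I-\pi_d)N^{1/2}Q\wh M\|_2^2\le\sum_h2^{-h}(3h+1)\,\E\|(I-\pi_d)Q\xi_{0,h}\|_2^2 .
\]
The right side tends to zero as $d\to\infty$. Thus $N^{1/2}Q\wh M$ is tight, and it suffices to treat linear functionals of $\pi_dN^{1/2}Q\wh M$.

Such a functional equals $N^{-1/2}\sum_{n=1}^Nw_n+o_{\Pb}(1)$, where $w_n$ is a fixed linear functional of $(Q\xi_{n,h})_{h\le H}$ for some $H$. We use the standard martingale approximation. Let $\mathcal F_j$ be generated by the whole sequence $\Delta Y$ and by $\{\varepsilon_l:l\le j\}$. Put $\mathcal P_j=\E(\cdot\mid\mathcal F_j)-\E(\cdot\mid\mathcal F_{j-1})$. The variable $w_n$ is $\mathcal F_{n+2H}$-measurable, and $\E(w_n\mid\mathcal F_{n-H-1})=\E(w_n\mid\Delta Y)=0$. Hence $w_n=\sum_{j=n-H}^{n+2H}\mathcal P_jw_n$. The variables
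\[
m_j=\sum_{n=j-2H}^{j+H}\mathcal P_jw_n
\]
form a stationary, ergodic, square integrable martingale difference sequence. The difference $\sum_{n=1}^Nw_n-\sum_{j=1}^Nm_j$ consists of a bounded number of terms $\pm\mathcal P_jw_n$, so it is bounded in $L^2$. By (F2), the functional has a centered normal limit. Therefore $N^{1/2}Q\wh M$ converges in law to a centered Gaussian operator $\mathcal Z$.

Let $f$ be continuous, with $f(x)=0$ for $x\le\alpha_K/3$ and $f(x)=1/x$ for $x\ge2\alpha_K/3$. Almost surely, $f(\wh\Lambda)\to f(\Lambda)=\Lambda^+$ in operator norm, and $\wh\Pi=\wh\Lambda f(\wh\Lambda)$ for large $N$. Hence
\[
N^{1/2}Q\wh\Pi=(N^{1/2}Q\wh M)\,\wh M^*f(\wh\Lambda)+o_{\Pb}(1)\overset{d}{\to}\mathcal ZM^*\Lambda^+ .
\]
Finally,
\[
\wh\Pi-\Pi=Q\wh\Pi+\wh\Pi Q-Q\wh\Pi Q-\Pi(I-\wh\Pi)\Pi .
\]
The last two operators are nonnegative. When $\wh K=K$, each has trace $\|\wh\Pi-\Pi\|_2^2/2=O_{\Pb}(N^{-1})$. This proves (c).
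\epf

\pf{Proposition \ref{P:opt}}
(a) By Theorem \ref{T:id}, $Y$ has a white direction, so \eqref{PY} holds. If $PY$ is reducible as a process with $K-1$ factors, we repeat the step and add up the independent noises on each side. After at most $K$ steps we reach $Y+\eta\simeq Y'+\eta'$, where $Y'$ is irreducible and is distributed as $\Pi_SY$ for a proper subspace $S\subset\cH_F$.

Let $w$ be an independent standard Gaussian noise in a subspace $S'\perp\cH_F$ of dimension $K-\dim S$. Take $\varepsilon=\eta+w$. Then, for a copy $w'$ of $w$,
\[
X\simeq Y'+(\eta'+w')=(Y'+w')+\eta' .
\]
On an extended probability space, we can choose $(Y',\eta',w')$ so that the two sides have the same increments almost surely. Then $\mu'=X_n-Y'_n-\eta'_n-w'_n$ does not depend on $n$. The two groupings are the required representations, with loading spaces $S$ and $S\oplus S'$. The second satisfies Assumption \ref{A2} by (F1). If $Y$ is centered, stationary and ergodic, averaging over $n$ shows that $\mu'=0$.

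(b) Take a unit vector $f\perp\cH_F$ and $\varepsilon_n=u_nf$, with $u_n$ i.i.d.\ standard normal. In the second model, replace $F_1$ by $F_1+N^{-1/2}f$; its norm can be absorbed in the first factor. Projecting the new factor process on $\cH_F$ returns $Y$. Hence a relation \eqref{red} for the new process would give one for $Y$, and the new process is irreducible.

Given the factors, the two models differ only by a shift of $N^{-1/2}\beta_{n,1}$ in the mean of $\ip f{X_n}$. So the Kullback--Leibler divergence between the laws of the samples is at most $\E\beta_{0,1}^2/2$. The two projectors are at distance $2(2N+2)^{-1/2}$. Apply (F3) to the test that selects the projector nearer to $\check\Pi$.
\epf

\pf{Proposition \ref{P:suff}}
Suppose that $Y$ is reducible. By Theorem \ref{T:id}, it has a white direction $z$. By \eqref{bdd}, $N^{-1/2}(y_N-y_0)\to0$ in probability. By Assumption \ref{A4}, this variable has a nondegenerate normal limit unless $\Pi^{\rN}z=0$. Hence $z\in\cH_F^{\rS}$, and $P$ maps $\cH_F^{\rS}$ into itself.

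Let $t$ be a finitely supported sequence in $\cH_F^{\rS}\cap\Bd$, with an arbitrary sum $w$. For large $L$, append $L$ entries equal to $-w/L$ to the right of its support, and apply \eqref{white}. As $L\to\infty$, the average of $\Pi^{\rS}Y_l$ over the new positions tends to zero, and $g(-w/L)^L\to1$. Therefore
\[
\E\exp\Big(i\sum_n\ip{t_n}{Y_n}\Big)=\E\exp\Big(i\sum_n\ip{Pt_n}{Y_n}\Big)\prod_ng(t_n).
\]
A single entry $cz$ gives $g(cz)=\E e^{icy_0}$. Now compare the sequence with entries $t_0=cz$ and $t_h=c'v$ with the sequence whose only entry is $t_h=c'v$. For small $c$ and $c'$, we obtain
\[
\E e^{icy_0+ic'\ip v{Y_h}}=\E e^{icy_0}\;\E e^{ic'\ip v{Y_h}} .
\]
Differentiation at the origin shows that (i) fails for $z$. The entries $t_n=c_nz$ show that (ii) fails. Under an exponential moment, the characteristic functions in (ii) are real analytic, so they factorize everywhere and $\{y_n\}$ is i.i.d. Thus (iii) fails as well, contrary to the hypothesis.
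\epf

\pf{Corollary \ref{C:ns}}
Let $\wh\lambda_1\ge\wh\lambda_2\ge\cdots$ be the eigenvalues of $\wh\Gamma_0$, and let $Q^{\rN}=I-\Pi^{\rN}$. We have
\[
\tr(Q^{\rN}\wh\Gamma_0Q^{\rN})\le\frac1N\sum_{n=1}^N\|\Pi^{\rS}Y_n+Q^{\rN}\varepsilon_n\|^2=O_{\Pb}(1),
\]
so $\wh\lambda_{r+1}=O_{\Pb}(1)$ by \eqref{pert}. If $r\ge1$, the continuous mapping theorem shows that $N^{-1}\Pi^{\rN}\wh\Gamma_0\Pi^{\rN}$ converges in law to $\int_0^1\overline W(u)\otimes\overline W(u)\,\mathrm du$, where $\overline W$ is the demeaned limiting Brownian motion. The noise contributes $o_{\Pb}(1)$ by the Cauchy--Schwarz inequality. The limit is almost surely positive definite on $\cH_F^{\rN}$, so $N/\wh\lambda_r=O_{\Pb}(1)$. Thus $\Pb(\wh r=r)\to1$, and \eqref{pert} gives $\|\wh\Pi^{\rN}-\Pi^{\rN}\|_2=O_{\Pb}(N^{-1/2})$.

Put $A=\wh\Pi-\wh\Pi^{\rN}$. For a finite-rank projector $\Pi'$, we have $\|A-\Pi'\|_2^2=\|A\|_2^2+\tr\{\Pi'(I-2A)\}$, and this is minimized by $\Pi'=\wh\Pi^{\rS}$. Hence $\|\wh\Pi^{\rS}-\Pi^{\rS}\|_2\le2\|A-\Pi^{\rS}\|_2$. Theorem \ref{T:main} completes the proof.
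\epf

\section*{Appendix B. Uncorrelated noise}

We first show that a finite-dimensional space $S$ is admissible if and only if
\begin{equation}\label{adm}
\{Q_SX_n\}\text{ is i.i.d.}\qquad\text{and}\qquad Q_S\Gamma_h=0\text{ for all }h\ne0 .
\end{equation}
Necessity follows from $Q_SX_n=Q_S\varepsilon_n$. Conversely, assume \eqref{adm}. Let $\mathcal V_n$ be the closed span in $L^2(\Pb)$ of the variables $\ip v{X_n}$ with $v\perp S$. Define $\varepsilon_n$ by projecting each coordinate of $X_n$ on $\mathcal V_n$. It is a fixed measurable function of $Q_SX_n$, so $\{\varepsilon_n\}$ is a noise. The remainder $Y_n=X_n-\varepsilon_n$ lies in $S$, and its coordinates are orthogonal to $\mathcal V_n$. For $m\ne n$, \eqref{adm} shows that $\mathcal V_m$ is orthogonal to the coordinates of $X_n$, and hence to those of $Y_n$. So $S$ is admissible.

\pf{Theorem \ref{T:unc}(a)}
Let $t^{(1)},t^{(2)},\dots$ enumerate the finite sequences in a countable dense subset of $\cH$. For $t=(t_1,\dots,t_m)$ and an operator $B$ of norm at most one, put
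\[
d(t,B)=\Big|\E\exp\Big(i\sum_{l=1}^m\ip{Bt_l}{X_l}\Big)-\prod_{l=1}^m\E e^{i\ip{Bt_l}{X_0}}\Big|
\]
and
\[
C(B)=\sum_{j\ge1}2^{-j}d(t^{(j)},B)+\sum_{h\ne0}2^{-|h|}\|B\Gamma_h\|_2 .
\]
Define $\wh C$ by replacing each expectation by $N^{-1}$ times the sum over all its time shifts that lie in the sample.

By the ergodic theorem, the empirical laws of blocks of each fixed length converge weakly, and each sample autocovariance converges, almost surely. For fixed $t$, the exponentials above are bounded and Lipschitz uniformly in $B$. The sample autocovariances are bounded in norm by $N^{-1}\sum_n\|X_n\|^2$. Thus (F4) and dominated convergence give $\sup_B|\wh C(B)-C(B)|\to0$ almost surely.

Fix a sequence of $K$-dimensional subspaces whose projectors are norm dense among the projectors of rank $K$. Let $\widetilde S$ be its first member for which $\wh C(Q_{\widetilde S})$ is within $1/N$ of the infimum over all $K$-dimensional subspaces. It exists because $\wh C$ is norm continuous. Put $\widetilde\Pi=\Pi_{\widetilde S}$. Since $C(Q)=0$, we have $C(Q_{\widetilde S})\to0$ almost surely.

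Fix such an outcome. Every subsequence has a further subsequence along which $Q_{\widetilde S}$ converges in the weak operator topology to a self-adjoint $B$. The operator $I-B$ has rank at most $K$, because all its minors of order $K+1$ vanish. So $S=\ker B$ has dimension at most $K$. In this topology, each $d(t,\cdot)$ is sequentially continuous by dominated convergence, and each $\|B\Gamma_h\|_2$ is lower semicontinuous. Hence $C(B)=0$. The range of $B$ is dense in $S^\perp$, so \eqref{adm} holds and $S$ is admissible.

Every finite-dimensional space containing an admissible space is admissible. Uniqueness in dimension $K$ therefore forces $S=\cH_F$. Along the subsequence,
\[
\|\widetilde\Pi-\Pi\|_2^2=2\sum_{k=1}^K\ip{Q_{\widetilde S}F_k}{F_k}\longrightarrow2\sum_{k=1}^K\ip{BF_k}{F_k}=0 .
\]
Thus the whole sequence converges.
\epf

\pf{Theorem \ref{T:unc}(b)}
We randomize over an infinite sequence of binary digits, as in the slow-rate arguments of \citet{Dev}. We work in a plane in $\cH$, identified with $\mathbb R^2$, and write $q^\sharp$ for the Fourier transform of $q$. Let $p(x)=2\pi^{-1}(1+|x|^2)^{-3}$, which is a density with finite variance.

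Let $\varrho$ be a smooth function on $\mathbb R$ that is positive on $(0,2)$ and zero elsewhere. For a closed interval $I\subset[0,1]$, let $\varpi_I\ge0$ be a smooth $\pi$-periodic function that vanishes exactly on $I+\pi\mathbb Z$. Define $q_I$ by
\[
q_I^\sharp(v)=\varrho(|v|)\,\varpi_I(\arg v).
\]
The right side is smooth, because all derivatives of $\varrho$ vanish at zero. So $q_I$ is a real, even Schwartz function with integral zero. We rescale $\varpi_I$ so that $|q_I|\le p$.

Choose $N_1<N_2<\cdots$ with $a_{N_k}<3^{-k}$. For $\omega\in\{0,1\}^{\mathbb N}$, put
\[
\theta_\omega=\sum_{j\ge1}2\omega_j3^{-j},\qquad
I_k(\omega)=\sum_{j\le k}2\omega_j3^{-j}+[0,3^{-k}],\qquad
q_\omega=\sum_{k\ge1}\frac{2^{-k}}{N_k}\,q_{I_k(\omega)} .
\]
Then $|q_\omega|\le p$. The intervals $I_k(\omega)$ intersect in the single point $\theta_\omega$. Hence $q^\sharp_\omega$ vanishes on the line of angle $\theta_\omega$, and it is positive at every other point with $0<|v|<2$.

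Let $s_n=(\epsilon_n+\epsilon_{n-1})/2$, where the $\epsilon_n$ are independent fair signs. Under $\Pb_\omega$, given $\{s_n\}$, let the $X_n$ be independent with densities $p+s_nq_\omega$. This process is stationary and $1$-dependent, with marginal density $p$. The conditional densities are even, so $\Gamma_h=0$ for $h\ne0$. Moreover,
\begin{equation}\label{dep}
\E e^{i\ip v{X_0+X_1}}-\big(\E e^{i\ip v{X_0}}\big)^2=q^\sharp_\omega(v)^2/4 .
\end{equation}
The coordinate of $X$ at angle $\theta_\omega$ is i.i.d., because its conditional law does not depend on $\{s_n\}$. By \eqref{dep}, the coordinate along any other line of the plane is not i.i.d.

By \eqref{adm}, exactly one line of the plane is admissible, namely the line orthogonal to the angle $\theta_\omega$. Let $\Pi_\omega$ be its projector. A line $S$ outside the plane is not admissible, since $Q_S$ is then injective on the plane and $X$ is not i.i.d. So $X$ belongs to $\mathcal M_1$. Since $p$ is radial, we can take $Y_n=\Pi_\omega X_n$. This process is irreducible by \eqref{dep} and Proposition \ref{P:suff}(ii).

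Let $\omega$ and $\omega'$ differ only in digit $k$. Then
\[
\|\Pi_\omega-\Pi_{\omega'}\|_2=\sqrt2\,\sin(2\cdot3^{-k})\ge2\cdot3^{-k}>2a_{N_k}.
\]
Conditioning on $\{s_n\}$, we see that the total variation distance between the two laws of $(X_1,\dots,X_{N_k})$ is at most
\[
\frac{N_k}2\int|q_\omega-q_{\omega'}|\le N_k\sum_{j\ge k}\frac{2^{-j}}{N_j}\le2^{1-k}.
\]
Put $\ell_k(\omega)=\Pb_\omega(\|\check\Pi_{N_k}-\Pi_\omega\|_2>a_{N_k})$. The last two displays give $\ell_k(\omega)+\ell_k(\omega')\ge1-2^{1-k}$. So the mean of $\ell_k$ over independent fair digits is at least $1/2-2^{-k}$. By the reverse Fatou lemma, the mean of $\limsup_k\ell_k$ is at least $1/2$. Hence $\limsup_k\ell_k(\omega)\ge1/2$ for some $\omega$.
\epf

\end{document}
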